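# Generalization of Compressed SGD: Linear Compressors Are Stable, TopK Overfits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error feedback lets SGD compress its gradients and still minimize the training loss. We ask whether it also preserves the test error when examples are reused, and we answer this question for smooth convex losses. With any linear compressor, such as RandomK, compressed SGD satisfies the classical stability bound of SGD up to a factor of two, for every batch size and any heterogeneity between workers. For arbitrary compressors we prove a risk bound with one additional term, and we show that TopK attains this term. In particular, at a standard step size TopK can have vanishing training error and constant excess test error, however large the sample is. With full batches and compression ratio $\mu$, a linear compressor reaches excess risk $\varepsilon$ in $O(1/(\mu\varepsilon))$ iterations. TopK needs $\Theta(1/(\mu\varepsilon^{3/2}))$ iterations on one worker and $\Theta(1/(\mu\varepsilon^2))$ on heterogeneous workers.

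## 1 Introduction

When a model is trained on many machines, exchanging gradients can cost more than computing them. A common remedy is to send only a few coordinates, chosen at random (RandomK) or by magnitude (TopK). Each worker stores what it did not send and adds it to its next gradient. This mechanism is called *error feedback* [14], and we call the resulting method *compressed SGD*.

The optimization theory of this method is well developed [10, 16, 17]. However, training usually makes many passes over a fixed sample, and then convergence results describe only the training loss. For uncompressed SGD, stability supplies the missing guarantee: replacing one example barely changes the output, so the training and test losses are close [7]. Karimireddy et al. [10] argued that error feedback also restores the generalization of SGD. They supported this with experiments and with a proof for overparameterized least squares. To the best of our knowledge, the question has remained open for general smooth convex losses.

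Our starting point is an idea of Avdiukhin and Yaroslavtsev [3], who studied escape from saddle points. Consider two runs of compressed SGD with shared randomness. If the compressor is linear, the *difference* of their errors obeys the error-feedback recursion, driven by the *difference* of their gradients. They use this to show that compression does not prevent two runs from separating. We apply it to runs on neighboring samples and show that compression does not separate them. We then show that without linearity the conclusion itself can fail.

### 1.1 Related Work

**Compressed SGD.** Error feedback was analyzed in [10, 16, 17]; see [12, 18] for later variants and tight analyses. Stich [15] showed that linear compressors remove the effect of heterogeneity on convergence. These bounds concern the objective that the gradients are sampled from. The closest generalization result is in [10]: the iterates stay near the span of past gradients, so for least squares they approach the minimum-norm solution.

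**Stability.** Uniform stability implies generalization [5]. For smooth convex losses, SGD with step size $\eta$ on $N$ examples is $O(\eta T/N)$-stable after $T$ steps [7]. Randomized coordinate descent, which has no error buffer, was analyzed in [19]. Stability degrades for nonsmooth losses [4] and under Nesterov acceleration [2].

**Overfitting in convex learning.** Feldman [6] used nearly orthogonal vectors to construct empirical minimizers with large risk. Gradient descent can overfit on *nonsmooth* convex losses [1], even in polynomial dimension [11, 13]. We borrow Feldman's vectors, and from [11, 13] the device of recording the sample in the iterate. Our losses are smooth, so gradient descent generalizes on them, and the overfitting has to come from the compressor.

### 1.2 Our Contributions

**Theorem 1.1 (Informal, Theorem 3.1).** *With a linear $\mu$-compressor and $\eta\le\mu/4$, compressed SGD satisfies the stability and excess risk bounds of uncompressed SGD, up to absolute constants.*

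**Theorem 1.2 (Informal, Theorems 3.2–3.4).** *With an arbitrary $\mu$-compressor, the excess risk bound gains a term $O(\eta^3T/\mu^2)$. For one worker with full batches, it gains only $O(\eta^2/\mu^2)$. TopK attains both terms in dimension $\tilde O(N/\mu)$.*

Neither term decreases with the sample size. Each is $\eta T$ times larger than the corresponding term in the training error bound. Table 1 lists the consequences. Section 3.4 outlines the arguments, and Appendices A and B contain the proofs.

## 2 Preliminaries

**Function Properties.** There are $W$ workers. Worker $i$ holds $n$ examples from a distribution $\mathcal D_i$, and all $N=Wn$ examples are independent. The population risk is $F(x)=\frac1W\sum_i\mathbb E_{z\sim\mathcal D_i}f(x;z)$. The empirical risk $F_S$ is the average loss on the whole sample $S$. We normalize all scale parameters to one.

**Assumption A.** For every $z$, the loss $f(\cdot;z)$ on $\mathbb R^d$ is nonnegative, convex, 1-Lipschitz and 1-smooth, with $f(0;z)\le1$. The function $F$ has a minimizer $x^*$ with $\|x^*\|\le1$.

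The *excess risk* is $\mathcal R(x)=F(x)-F(x^*)$, and the *training error* is $F_S(x)-F_S(x^*)$. We use the standard fact that an $L$-smooth convex function $G$ has a cocoercive gradient:
$$\langle\nabla G(x)-\nabla G(x'),x-x'\rangle\ge\|\nabla G(x)-\nabla G(x')\|^2/L .$$

**Gradient Compression.**

**Definition 2.1 ([16, 3]).** A map $\mathcal C(v,\omega)$ with randomness $\omega$ is a *$\mu$-compressor* if $\mathbb E_\omega\|v-\mathcal C(v,\omega)\|^2\le(1-\mu)\|v\|^2$ for all $v$. It is *linear* if $\mathcal C(\cdot,\omega)$ is linear for every $\omega$.

RandomK keeps $k$ uniformly random coordinates, and TopK keeps the $k$ largest in absolute value. Both have $\mu=k/d$, but only RandomK is linear. Our results hold for any rule that TopK uses on exact ties.

## 3 Algorithm and Analysis

**Algorithm 1 (Compressed SGD).** Set $x_0=0$ and $e_0^i=0$. For $t=0,\dots,T-1$:

1. Worker $i$ independently picks a uniformly random set of $b$ of its examples. Let $g_t^i$ be their average gradient at $x_t$.
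2. With fresh shared randomness $\omega_t$, it sends $c_t^i=\mathcal C(e_t^i+g_t^i,\omega_t)$ and keeps $e_{t+1}^i=e_t^i+g_t^i-c_t^i$.
3. The model is updated by $x_{t+1}=x_t-\frac\eta W\sum_ic_t^i$.

Return $\bar x=\frac1T\sum_{t<T}x_t$.

Let $\sigma^2=1/(Wb)$ if $b<n$, and let $\sigma^2=0$ for full batches. The classical risk bound for uncompressed SGD is $O(\mathcal B)$, where
$$\mathcal B=\frac1{\eta T}+\eta\sigma^2+\frac{\eta T}N .$$

### 3.1 Linear Compressors

**Theorem 3.1 (Stability).** *Let Assumption A hold, let $\mathcal C$ be a linear $\mu$-compressor, and let $\eta\le\mu/4$. Runs with the same randomness on two samples that differ in one example satisfy*
$$\mathbb E\|x_t-x_t'\|\le 4\eta t/N\qquad\text{for all }t.$$
*Moreover, $\mathbb E\,\mathcal R(\bar x)=O(\mathcal B)$.*

Without compression, the stability bound of [7] is $2\eta t/N$.

### 3.2 Arbitrary Compressors

**Theorem 3.2 (General upper bound).** *Let Assumption A hold, let $\mathcal C$ be any $\mu$-compressor, and let $1/T\le\eta\le\mu/4$. Then*
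$$\mathbb E\,\mathcal R(\bar x)=O\Big(\mathcal B+\frac{\eta^3T}{\mu^2}\Big).$$
*If $W=1$, then also*
$$\mathbb E\,\mathcal R(\bar x)=O\Big(\mathcal B+\frac{\eta^2}{\mu^2}+\frac{\eta^3\sigma^2T}\mu\Big).$$

### 3.3 Lower Bounds for TopK

In the next two theorems, $c>0$ is a small absolute constant and $C$ is a large one. Fix any $n,T\ge1$, an integer $m\ge C$, and an even $k\ge C(n+\log m)$. Let $d=2mk$, so that $\mu=1/(2m)$, and fix any $\eta\le c\mu$. The instances depend on these parameters.

**Theorem 3.3 (One worker).** *There is an instance satisfying Assumption A with $W=1$ on which full-batch TopK has the following property. For every sample and every convex combination $x$ of $x_0,\dots,x_T$,*
$$\mathcal R(x)=\Omega(\eta^2/\mu^2).$$

At $\eta=c\mu$ the excess risk is constant, and neither averaging nor early stopping helps. The expected training error of $\bar x$ is $O(1/(\mu T))$ by Lemmas A.1 and A.2.

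**Theorem 3.4 (Heterogeneous workers, any batch size).** *Let $b\le n$ and $T\ge C\max(\mu^{-2},\eta^{-1})$. There is an instance satisfying Assumption A with $W=3$ on which TopK has the following property. Whenever every example is used in the first $\lfloor T/4\rfloor$ iterations,*
$$\min\{\mathcal R(\bar x),\mathcal R(x_T)\}=\Omega\big(\min\{1,\ \eta^3T/\mu^2\}\big).$$

The condition always holds for full batches. For smaller batches it holds with probability at least $1/2$ once $T\ge C(n/b)\log(2n)$.

**Corollary 3.5.** *For full batches, small $\varepsilon$ and $N\ge\varepsilon^{-2}$, the number of iterations needed for error $O(\varepsilon)$ is as in Table 1. The lower bounds hold for TopK in the dimensions above and for every step size $\eta\le c\mu$. The last one assumes that $\varepsilon/\mu$ is below a small constant.*

| Setting | Training error | Excess risk |
|---|---|---|
| Linear compressor, any workers | $O(1/(\mu\varepsilon))$ | $O(1/(\mu\varepsilon))$ |
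| TopK, one worker | $O(1/(\mu\varepsilon))$ | $\Theta(1/(\mu\varepsilon^{3/2}))$ |
| TopK, heterogeneous workers | $O(1/(\mu\varepsilon^{3/2}))$ | $\Theta(1/(\mu\varepsilon^{2}))$ |

*Table 1. Iterations of Algorithm 1. The training error column agrees with known rates [15, 17]. The upper bounds in the last two rows hold for every $\mu$-compressor.*

### 3.4 Proof Sketch

**Upper bounds.** Let $e_t$ be the average error, and let $y_t=x_t-\eta e_t$ be the corrected iterate of [10, 16]. Hats denote differences between two coupled runs. For a linear compressor, $\hat e_t$ obeys the error recursion, as in [3]. We show that $\|\hat y_t\|^2+\eta^2\|\hat e_t\|^2$ then cannot grow in expectation on steps where the runs see the same data.

For other compressors we compare with uncompressed SGD instead. The squared distance between the two runs grows by at most $\eta^3\|e_t\|^2$ per step.

**Lower bounds.** If all coordinates receive the same gradient, TopK with error feedback serves them as a queue. An arbitrarily small smooth term can choose the order of this queue as a function of the sample. The order then appears in the iterate as an oscillation of size $\eta/\mu$. A second convex term turns the oscillation into a drift along a direction that only unseen examples penalize.

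With one worker, the oscillation lasts for $O(1/\eta)$ steps. Two workers with opposite gradients sustain it for the whole run.

## 4 Conclusion

For smooth convex learning, the compression ratio alone does not determine the test error. Linear compressors inherit the guarantees of SGD, while TopK can lose a factor $\varepsilon^{-1/2}$ in iterations relative to its training guarantee.

Our lower bounds are worst-case constructions for the unregularized method. They rely on near-ties, and we have not optimized their constants. We have not shown that the term $\eta^3\sigma^2T/\mu$ is necessary for one worker with small batches. It would also be interesting to analyze stochastic quantizers and EF21 [12].

## A Upper Bounds

Throughout this appendix, $\eta\le\mu/4$. Let $e_t$ and $g_t$ be averages over the workers. Then $g_t=\nabla f_t(x_t)$, where $f_t$ is the average loss over all batches of step $t$. Given the sample and the past, $g_t$ has mean $\nabla_t=\nabla F_S(x_t)$ and variance at most $\sigma^2$. The corrected iterates $y_t=x_t-\eta e_t$ satisfy $y_{t+1}=y_t-\eta g_t$. Define
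$$\mathcal E=\eta^3\sum_{t<T}\mathbb E\|e_t\|^2,\qquad\Gamma=\eta\sum_{t<T}\mathbb E\|\nabla_t\|^2 .$$

### A.1 Training Error and Compression Error

The next two lemmas follow the standard analysis [10, 15, 17].

**Lemma A.1.** *For any compressor, $\Gamma\le4+2\mathcal E+2\eta^2\sigma^2T$, and*
$$\mathbb E[F_S(\bar x)-F_S(x^*)]\le\frac{9+5\mathcal E}{2\eta T}+\frac52\eta\sigma^2 .$$

*Proof.* Smoothness gives $\langle\nabla F_S(y_t),\nabla_t\rangle\ge\frac12\|\nabla_t\|^2-\frac{\eta^2}2\|e_t\|^2$. Hence
$$\mathbb EF_S(y_{t+1})\le\mathbb EF_S(y_t)-\tfrac\eta4\mathbb E\|\nabla_t\|^2+\tfrac{\eta^3}2\mathbb E\|e_t\|^2+\tfrac{\eta^2\sigma^2}2 .$$
Summing, with $F_S(0)\le1$ and $F_S\ge0$, proves the first claim. Next,
$$\|y_{t+1}-x^*\|^2=\|y_t-x^*\|^2-2\eta\langle g_t,x_t-x^*\rangle+2\eta^2\langle g_t,e_t\rangle+\eta^2\|g_t\|^2 .$$
Take expectations, use convexity and $2\eta^2\langle\nabla_t,e_t\rangle\le\eta\|\nabla_t\|^2+\eta^3\|e_t\|^2$, and sum. This gives
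$$2\eta T\,\mathbb E[F_S(\bar x)-F_S(x^*)]\le1+2\Gamma+\mathcal E+\eta^2\sigma^2T.$$
Substituting the first claim completes the proof. ∎

**Lemma A.2.** *We always have $\mathcal E\le4\eta^3T/\mu^2$. If $W=1$ or $\mathcal C$ is linear, then also $\mathcal E\le32\eta^2/\mu^2+8\eta^3\sigma^2T/\mu$.*

*Proof.* The numbers $a_t=(\mathbb E\|e_t^i\|^2)^{1/2}$ satisfy $a_{t+1}\le(1-\mu/2)(a_t+1)$. So $a_t\le2/\mu$, which gives the first bound.

In the two special cases, the average error itself satisfies $e_{t+1}=e_t+g_t-\mathcal C(e_t+g_t,\omega_t)$. By Young's inequality,
$$\mathbb E\|e_{t+1}\|^2\le(1-\mu)\,\mathbb E\|e_t+\nabla_t\|^2+\sigma^2\le(1-\tfrac\mu2)\,\mathbb E\|e_t\|^2+\tfrac2\mu\mathbb E\|\nabla_t\|^2+\sigma^2 .$$
Summing gives $\mathcal E\le4(\eta/\mu)^2\Gamma+2\eta^3\sigma^2T/\mu$. Insert the bound on $\Gamma$, use $\eta/\mu\le1/4$, and rearrange. ∎

### A.2 Coupling Sequences

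The coupling sequences of [3, 9] differ in their artificial noise. Ours differ in one training example.

**Proof of Theorem 3.1.** Fix the two samples and condition on all batch indices. Write $\hat g_t=h_t+\zeta_t$, where
$$h_t=\nabla f_t(x_t)-\nabla f_t(x_t'),\qquad\zeta_t=\nabla f_t(x_t')-\nabla f_t'(x_t').$$
Then $\|\zeta_t\|\le s_t$, where $s_t=2/(Wb)$ if the replaced example is used at step $t$, and $s_t=0$ otherwise. By linearity,
$$\hat y_{t+1}=\hat y_t-\eta\hat g_t,\qquad\hat e_{t+1}=(\hat e_t+\hat g_t)-\mathcal C(\hat e_t+\hat g_t,\omega_t).$$

Let $V_t=\|\hat y_t\|^2+\eta^2\|\hat e_t\|^2$. Cocoercivity gives $\langle\hat y_t,h_t\rangle\ge\|h_t\|^2-\eta\|\hat e_t\|\|h_t\|$. Therefore
$$
\begin{aligned}
\|\hat y_t-\eta h_t\|^2+(1-\mu)\eta^2\|\hat e_t+h_t\|^2
&\le V_t-\mu\eta^2\|\hat e_t\|^2+4\eta^2\|\hat e_t\|\|h_t\|-2\eta(1-\eta)\|h_t\|^2\\
&\le V_t-2\eta\,(1-\eta-2\eta/\mu)\|h_t\|^2\ \le\ V_t .
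\end{aligned}
$$
Replacing $h_t$ by $h_t+\zeta_t$ increases the square root of the left side by at most $\sqrt2\eta s_t$. Hence $\mathbb E_{\omega_t}V_{t+1}\le(\sqrt{V_t}+\sqrt2\eta s_t)^2$, and Minkowski's inequality gives
$$(\mathbb EV_t)^{1/2}\le\sqrt2\,\eta\sum_{\tau<t}s_\tau .$$
We have $\|\hat x_t\|\le\sqrt{2V_t}$, and the mean of $s_\tau$ over the batches is $2/N$. This proves the stability bound.

Let $S^{(j)}$ be $S$ with its example $z_j$ replaced by an independent copy. As in [5, 7],
$$\mathbb E[F(\bar x)-F_S(\bar x)]=\frac1N\sum_j\mathbb E\big[f(\bar x(S^{(j)});z_j)-f(\bar x(S);z_j)\big]\le\frac{4\eta T}N .$$
Lemma A.2 gives $\mathcal E\le2+2\eta^2\sigma^2T$. Adding the bound of Lemma A.1 completes the proof. ∎

### A.3 Comparison with Uncompressed SGD

**Lemma A.3 (Drift).** *If $G$ is convex and $L$-smooth and $\eta L\le1$, then for all $x,y,w$,*
$$\|(y-\eta\nabla G(x))-(w-\eta\nabla G(w))\|^2\le\|y-w\|^2+\eta L\|x-y\|^2 .$$

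*Proof.* Let $h=\nabla G(x)-\nabla G(w)$. By cocoercivity, the left side is at most
$$\|y-w\|^2-\tfrac{2\eta}L\|h\|^2+2\eta\|x-y\|\|h\|+\eta^2\|h\|^2.$$
Now use $2\|x-y\|\|h\|\le L\|x-y\|^2+\|h\|^2/L$. ∎

**Proof of Theorem 3.2.** Let $w_t$ be uncompressed SGD with the same batches, and let $\bar w$ be its average. Lemma A.3 with $G=f_t$ gives $\mathbb E\|y_t-w_t\|^2\le\mathcal E$. Hence
$$\mathbb E\|\bar x-\bar w\|^2\le2\mathcal E+2\mathcal E/(\eta T)\le4\mathcal E.$$
Smoothness and $\|\nabla F(\bar w)\|^2\le2\mathcal R(\bar w)$ give $\mathcal R(\bar x)\le2\mathcal R(\bar w)+\|\bar x-\bar w\|^2$. Theorem 3.1 for the identity compressor gives $\mathbb E\,\mathcal R(\bar w)=O(\mathcal B)$, and Lemma A.2 bounds $\mathcal E$. ∎

## B Lower Bounds

### B.1 Building Blocks

TopK is positively homogeneous, so scaling the losses is equivalent to scaling $\eta$. We may therefore allow the bound 3 in place of 1 for the smoothness, the Lipschitz constant and $f(0;z)$. We may also write the update as $x_{t+1}=x_t-\eta\sum_ic_t^i$. Put $\kappa=\eta m$, and assume $\kappa\le10^{-6}$.

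In both constructions, one worker draws $z$ uniformly from $[2n]$. Let $A$ be the set of values in its sample. A fresh $z$ lies outside $A$ with probability at least $1/2$. The letter $B$ ranges over subsets of $[2n]$.

**Penalties.** Let $H_\gamma(r)=\int_0^r\min(\gamma,s_+)\,ds$. For a nonempty closed convex set $\mathcal K$, let $\psi_{\mathcal K}(x)=H_1(\operatorname{dist}(x,\mathcal K))$. This is the Moreau envelope of the distance, so it is convex, 1-Lipschitz and 1-smooth. Within distance 1 of $\mathcal K$, its gradient is $x-\operatorname{proj}_{\mathcal K}x$. If the projection of $x$ onto a half-space containing $\mathcal K$ lies in $\mathcal K$, then it equals $\operatorname{proj}_{\mathcal K}x$.

**Sawtooth identity.** For integers $M\ge3$ and $t$,
$$\sum_{j=0}^{M-1}\cos\frac{2\pi j}M\cdot\big((t-1-j)\bmod M\big)=-\frac{M\sin(2\pi(t-\frac12)/M)}{2\sin(\pi/M)} .\tag{1}$$
This follows from $\sum_{l<M}l\,e^{-2\pi\mathrm il/M}=M/(e^{-2\pi\mathrm i/M}-1)$.

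**Hoeffding's inequality [8].** The mean of $k$ draws without replacement from a population in $[-1,1]$ deviates from the population mean by more than $s$ with probability at most $2e^{-ks^2/2}$.

**Lemma B.1 (Tie-breaker).** *Let a target $c_a\in\mathbb R^{d_2}$ be given for each $a$ in a finite set $\mathcal A\subset\mathbb R^{d_1}$. There is a nonnegative convex $\Phi(a,p)$ with bounded gradient and Hessian such that*
$$\|\nabla_p\Phi(a,p)-c_a\|\le1/4\qquad\text{for }a\in\mathcal A,\ \|p\|\le1.$$
*If $0\in\mathcal A$ and $c_0=0$, then also $\nabla\Phi(0,0)=0$.*

*Proof.* Extend $a\mapsto c_a$ to a smooth compactly supported map $c(a)$. With $\phi(v)=\sqrt{1+\|v\|^2}$, let
$$\Phi(a,p)=R^3\phi\big(p/R^2+c(a)/R\big)+M\phi(a).$$
As $R\to\infty$, the gradient $\nabla_p\Phi$ tends to $c(a)$ uniformly for $\|p\|\le1$. Fix a large $R$.

The Hessian of the first term is a positive semidefinite matrix plus $R^2\sum_i\partial_i\phi\,\nabla^2c_i(a)$. The latter acts only on $a$, is bounded, and vanishes when $a$ is outside a compact set. On that set $\nabla^2\phi(a)$ is uniformly positive definite. So $\Phi$ is convex for large $M$. The other properties follow directly from the formula. ∎

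**Auxiliary terms.** Each loss consists of a main part and up to three nonnegative convex terms:

- an *anchor* $\nu_1H_1(\|x\|-\frac12)$, present in every loss;
- a *recorder* of weight $\nu_2$, which writes the sample into the iterate;
- a *tie-breaker* $\nu_3\Phi$.

We choose $\nu_1,\nu_2,\Phi,\nu_3$ in this order, each weight small in terms of all earlier choices. We write $o(1)$ for quantities that can be made arbitrarily small in this way, with all other parameters, including $T$, fixed. The gradients and smoothness constants of these terms are $o(1)$, as are their values on the unit ball.

The main part of $F$ will have a minimizer of norm at most $1/2$. At that point the auxiliary terms total less than $\nu_1/8$, while the anchor is at least $\nu_1/8$ outside the unit ball. So $F$ has a minimizer in the unit ball.

### B.2 One Worker: Proof of Theorem 3.3

#### The instance

Write $x=(p,u)\in\mathbb R^{mk}\times\mathbb R^{mk}$, and let $o\in\mathbb R^{mk}$ be the unit vector with equal positive entries. Set
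$$\lambda=10^{-8},\qquad\gamma=\lambda/32,\qquad D=\kappa\gamma,\qquad\bar g=\gamma/\sqrt{mk},\qquad\beta=1/100 .$$

For each $B$, choose a labeling $\ell_B:[mk]\to\{0,\dots,m-1\}$ that splits the coordinates into $m$ groups of size $k$. Group 0 is always $[k]$. Define unit vectors orthogonal to $o$ by
$$v_B(i)=\sqrt{2/(mk)}\,\cos(2\pi\ell_B(i)/m).$$
The labelings can be chosen so that for all $B\ne B'$,
$$|\langle v_B,q\rangle|\le\beta\|q\|\quad\text{whenever }q\text{ is constant on each group of }\ell_{B'}.\tag{2}$$
To see this, choose them independently and uniformly. The average of $\cos(2\pi\ell_B/m)$ over a nonzero group of $\ell_{B'}$ has mean $-1/(m-1)$. By Hoeffding's inequality and a union bound over $m16^n$ cases, with positive probability all these averages are at most $\beta/2$ in absolute value. The projection of $v_B$ onto group-constant vectors then has squared norm at most $2/m+\beta^2/2\le\beta^2$.

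Define
$$\mathcal K=\{q:\langle v_B,q\rangle\le D/16\ \ \forall B\},\qquad\mathcal K_z=\{u:\langle v_B,u\rangle\le D/200\ \ \forall B\not\ni z\}.$$
With $s^*$ chosen below, the main loss is
$$H_\gamma(s^*-\langle o,p\rangle)+\lambda\psi_{\mathcal K}(p-u)+\lambda\psi_{\mathcal K_z}(u).$$
It vanishes at $(s^*o,0)$, so $\min F=o(1)$.

#### The queue phase

We first study a *reference run*. It has no auxiliary terms, uses the gradient $-\gamma o$ for the first term, and at step $t$ sends group $t\bmod m$ of $\ell_A$ in the block $p$. In particular, $u_t=0$. Define
$$\rho_t=(\langle v_A,p_t\rangle-D/16)_+,\qquad U_t=\eta\lambda\sum_{\tau<t}\rho_\tau,\qquad t_1=\min\{t:U_t\ge D/50\}.$$

**Lemma B.2.** *In the reference run, the following hold.*

1. *For $t<t_1$, the negative gradient is $(\gamma o-\lambda\rho_tv_A,\ \lambda\rho_tv_A)$, and $\rho_t\le2D$. For $t<m$, the point $p_t$ lies in the interior of $\mathcal K$.*
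2. *For $t<t_1$, the entries sent are strictly larger in magnitude than all other entries, except for ties with groups that have never been sent.*
3. *The time $t_1$ does not depend on $A$. Moreover, $\eta t_1\le4/\lambda$ and $U_{t_1}\le D/40$.*

*Proof.* (1) We use induction on $t$. Each earlier negative gradient has $p$-entries in $\bar g(1\pm3\lambda\kappa)$. Thus
$$p_t=\eta\gamma t\,o-U_tv_A-\Lambda_t,\tag{3}$$
where $\Lambda_t(i)\ge0$ is $\eta$ times the sum of the fewer than $m$ unsent increments of coordinate $i$. So $p_t$ is group-constant, $\|p_t-\eta\gamma t\,o\|\le2D$, and $\rho_t\le2D$.

By (2), $\langle v_B,p_t-\rho_tv_A\rangle\le4\beta D<D/16$ for $B\ne A$. Hence $\operatorname{proj}_{\mathcal K}p_t=p_t-\rho_tv_A$, which gives the gradient.

For $t\le m$, as long as all earlier $\rho_\tau$ vanish,
$$\langle v_A,p_t\rangle=\frac{\sqrt2D}{m^2}\sum_{j<t}(j+1)\cos\frac{2\pi j}m .$$
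These partial sums rise while $j\le m/4$, then fall, and finally rise to $-m/2$. Their maximum is at most $\sum_{j\le m/4}(j+1)\le m^2/25$. Since $\sqrt2/25<1/16$, the point $p_t$ is interior.

(2) For $t<m$, all increments in $p$ equal $\bar g$ and those in $u$ vanish, so the claim holds.

For $t\ge m$, the group sent holds $m$ increments. The group $l$ places after it in cyclic order holds only the last $m-l$. Cosine is 1-Lipschitz, so on each shared step their increments differ by at most $18\lambda\kappa\bar g\,l/m$. The first group therefore leads by at least $l\bar g(1-21\lambda\kappa)>0$. Its entries are at least $m\bar g/2$, while the $u$-entries are at most
$$U_{t+1}\|v_A\|_\infty/\eta\le\sqrt2\,m\bar g/40.$$
Here we used $U_{t+1}\le D/50+2\eta\lambda D\le D/40$.

(3) The recursion in part 1 is the same for every $A$ up to a permutation of coordinates, so $t_1$ does not depend on $A$.

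For $t\ge m$, group $j$ has $(t-1-j)\bmod m$ unsent increments. Their $\rho$-terms contribute nonnegatively to $-\langle v_A,\Lambda_t\rangle$. So (1) and (3) give
$$\langle v_A,p_t\rangle\ge\frac{\eta\gamma\sin(2\pi(t-\frac12)/m)}{\sqrt2\sin(\pi/m)}-U_t .$$
The amplitude is at least $0.225D$, and the sine in the numerator is at least $1/2$ on at least a quarter of each cycle. On those steps, $\rho_t\ge0.03D$ as long as $t<t_1$. Hence $U$ gains at least $0.0075\kappa\lambda D$ per cycle, which gives $\eta t_1\le4/\lambda$. The bound on $U_{t_1}$ was shown in part 2. ∎

Set $s^*=\eta\gamma t_1+\gamma\le1/4$. By (3), the first term of the loss does have gradient $-\gamma o$ along the reference run up to time $t_1$. The anchor is inactive there.

We now make TopK follow this run. The recorder is
$$\nu_2H_1\Big(1-p(z)-\sum_{i\le k}p(i)\Big).$$
It makes group 0 the largest at step 0. After that step, the restriction $a$ of $p$ to group 0 takes one of finitely many nonzero values, and this value determines $A$.

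Apply Lemma B.1 to $a$ and the remaining coordinates of $p$. Use the target $(\ell_A(i))_{i>k}$ at each such value, and the target 0 at $a=0$. The tie-breaker then has no effect at step 0.

During steps $1,\dots,m-1$, the value of $a$ is fixed. Coordinates of $p$ that have never been sent receive exactly equal gradients from all other terms, by part 1 of the lemma. The tie-breaker orders them by label. Every other comparison is strict by part 2, so it survives $o(1)$ perturbations. By induction, TopK makes the reference selections at all steps $t<t_1$, and its state at time $t_1$ is within $o(1)$ of the reference state.

#### The drift is never undone

After time $t_1$ we no longer track the selections.

**Lemma B.3.** *For one worker and full-batch TopK on a nonnegative $L$-smooth function $F_S$ with $L\eta\le\mu/16$,*
$$\|e_t\|\le\frac8\mu\|\nabla F_S(y_t)\|,\qquad\eta\sum_{\tau\ge t}\|\nabla F_S(y_\tau)\|^2\le4F_S(y_t).$$

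*Proof.* Let $a_t=\|\nabla F_S(y_t)\|$, and suppose the first bound holds at $t$. Then $\|g_t-\nabla F_S(y_t)\|\le a_t/2$. So $\|g_t\|\le\frac32a_t$ and $a_{t+1}\ge(1-\mu/10)a_t$. Consequently
$$\|e_{t+1}\|\le(1-\tfrac\mu2)(\tfrac8\mu+\tfrac32)a_t\le\tfrac8\mu a_{t+1}.$$
The same estimates and smoothness give $F_S(y_{t+1})\le F_S(y_t)-\eta a_t^2/4$. Summing proves the second bound. ∎

Let $G$ be the empirical average of the two $\lambda$-terms, and let $\Pi$ be the projection that removes the direction $(o,0)$. Then $G$ is convex and $3\lambda$-smooth, and $G=G\circ\Pi$.

Let $x^\circ=U_{t_1}(-v_A,v_A)$. For a training example $z\in A$, the set $\mathcal K_z$ has no constraint with $B=A$. So (2) gives $G(x^\circ)=0$. We also have
$$\Pi y_{t_1}=x^\circ+o(1),\qquad F_S(y_{t_1})=\gamma^2/2+o(1).$$
Since $8\eta/\mu=16\kappa$, Lemma B.3 gives $\eta^3\sum_{t\ge t_1}\|e_t\|^2\le512D^2+o(1)$. Applying Lemma A.3 to $G$ with $w=x^\circ$ yields
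$$\|\Pi y_t-x^\circ\|\le40\sqrt\lambda\,D=0.004D\qquad(t_1\le t\le T).$$

Let $r_t=s^*-\langle(o,0),y_t\rangle$. For $t\ge t_1$, the last bound implies $\|\nabla F_S(y_t)\|\le\min(\gamma,(r_t)_+)+D$. By Lemma B.3,
$$\eta\|e_t\|\le17D,\qquad\langle v_A,u_t\rangle\ge0.016D-16\kappa(r_t)_+-16\kappa D.\tag{4}$$
Both bounds also hold for $t<t_1$, where $u_t=0$ and $r_t\ge\gamma-o(1)$.

Up to $o(1)$, the quantity $r_t$ decreases only when $\langle o,p_t\rangle<s^*$. This forces $r_t>-17D$, and the decrease is at most $\eta\gamma$. Hence $r_t\ge-18D$ for all $t\le T$, and
$$s^*-\langle o,p_t\rangle\ge(r_t)_+-35D.$$
Combining this with (4) and $\kappa\le10^{-6}$ gives, for every $t\le T$,
$$\langle v_A,u_t\rangle+16\kappa\,(s^*-\langle o,p_t\rangle)\ge0.015D .$$

This inequality is linear, so it holds for every convex combination $(p,u)$ of the iterates. There are two cases.

- If $\langle v_A,u\rangle\ge0.01D$, then $\operatorname{dist}(u,\mathcal K_z)\ge0.005D$ for all $z\notin A$. Hence $F(p,u)=\Omega(D^2)$.
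- Otherwise $s^*-\langle o,p\rangle\ge\gamma/3200$, and the first term of the loss is $\Omega(1)$.

In both cases $\mathcal R(p,u)=\Omega(\kappa^2)=\Omega(\eta^2/\mu^2)$. ∎

### B.3 Three Workers: Proof of Theorem 3.4

We use a block $p$ of $(2m+1)k/2$ coordinates, a block $u\in\mathbb R^k$, and a block $a\in\mathbb R^{2n}$. The remaining coordinates are unused. Let $o$ be the unit vector in the block $p$ with equal positive entries, and now let $\bar g$ denote this entry. Set
$$t_0=\lfloor T/4\rfloor,\qquad D=\min\{1/10,\ \kappa\sqrt{\eta T}\},\qquad\alpha=\kappa/D\le1,\qquad\beta=10^{-5}.$$
By Hoeffding's inequality and a union bound, there are vectors $v_B\in\{\pm1/\sqrt k\}^k$, each with $k/2$ positive entries, such that $|\langle v_B,v_{B'}\rangle|\le\beta$ for $B\ne B'$.

The description below is valid while $\|x_t\|\le1/2$. The induction in Lemma B.4 shows that this always holds.

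#### Two workers create an oscillation

Workers 1 and 2 have the deterministic main losses $H_1(2-\langle o,p\rangle)$ and $H_1(2+\langle o,p\rangle)$. Their sum is minimized at 0, and their gradients are $-o$ and $o$.

Up to $o(1)$, the magnitude of a buffered $p$-entry is therefore $\bar g$ times its waiting time. Each of these workers serves $p$ as a first-in, first-out queue and sends nothing outside $p$. No coordinate waits more than $m+1$ steps. The tie-breaker orders the coordinates that have waited equally long.

Before step $t_0$, both workers will break ties by index. Let $Q_j$, for $0\le j<m$, be the set that this rule sends at step $t_0-m+j$. These sets are disjoint and do not depend on the sample. Identify each $Q_j$ with $[k]$. In the *$B$-coloring*, a coordinate of $Q_j$ is red if its entry in $v_B$ is positive. All other coordinates of $p$ are blue.

From step $t_0$ on, both workers will prefer red coordinates in ties. Worker 1 will use the $A$-coloring, and worker 2 the $\emptyset$-coloring.

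To implement these rules, give worker 3 the recorder $\nu_2H_1(2-a(z))$. Its main loss, defined below, vanishes near the origin, and the updates of workers 1 and 2 cancel up to $o(1)$ until time $t_0$. Until then, worker 3 therefore sends its whole gradient, and $\sum_za_t(z)=\eta\nu_2t$. From time $t_0$ on, $a_t$ is nondecreasing and has support $A$. Its entries are always multiples of $\eta\nu_2/b$ in $[0,\eta\nu_2T]$, so it takes finitely many values.

Apply Lemma B.1 with the following targets for worker 1:

- If $\sum_za(z)<\eta\nu_2t_0$, coordinate $i$ has target $i$.
- Otherwise, red coordinates of the $\operatorname{supp}(a)$-coloring have target 0, and blue ones have target $2(m+1)d$. This outweighs any index priorities still in the buffer.

Worker 2 uses the negatives of these targets, with the $\emptyset$-coloring.

From step $t_0$ on, each step sends the $k/2$ oldest coordinates, which are blue, together with the red half of the next tied set. So red coordinates are sent with period $m$ and blue ones with period $m+1$. At time $t=t_0+s$, the numbers of unsent increments of the red and blue halves of $Q_j$ differ by
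$$\delta_j=\big((s-1-j)\bmod m\big)-\big((s-2-j)\bmod(m+1)\big).$$

Let $P$ be the $m\times k$ matrix whose row $j$ is the restriction of $p$ to $Q_j$. Up to $o(1)$, the total contribution of workers 1 and 2 to $x_t$ is
$$P=\xi_t(v_\emptyset-v_A)^\top,\qquad\xi_t(j)=\eta\bar g\sqrt k\,\delta_j/2,$$
and zero elsewhere. Here $\xi_t=0$ for $t\le t_0$, and $\|\xi_t\|\le\kappa/2$ always.

Let $\varphi(j)=\sqrt{2/m}\cos(2\pi j/m)$, a unit vector. Apply (1) with $M=m$ and with $M=m+1$. In the second case, changing the frequency of the cosine and adding one term changes the sum by $O(m)$. We obtain
$$\langle\varphi,\xi_t\rangle=-\frac\kappa{\sqrt2\,\pi}\,\sin\frac{\pi s}{m(m+1)}\,\cos\frac{\pi s(2m+1)}{m(m+1)}+O(\kappa/m).$$
Define $w_t=(\langle v_A,v_\emptyset\rangle-1)\langle\varphi,\xi_t\rangle$, so that $|w_t|\le0.51\kappa$.

Call a window of $m$ consecutive steps *good* if the sine factor has absolute value at least $1/2$ throughout it. Since $m\ge C$, a good window has at least $m/4$ steps with $w_t\ge\kappa/20$, and at least $m/4$ steps with $w_t\le-\kappa/20$. Since $T\ge Cm^2$, the interval $[t_0,T/2)$ contains at least $T/(10m)$ disjoint good windows.

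#### The third worker turns it into a drift

Worker 3 has the main loss $\psi_{\mathcal K}(P,u)+\psi_{\mathcal K_z}(u)$, where
$$\mathcal K=\big\{(P,u):\ |\varphi^\top Pv_B|\le\kappa/100+\alpha\langle v_B,u\rangle\ \ \forall B\ne\emptyset\big\},$$
$$\mathcal K_z=\big\{u:\ \langle v_B,u\rangle\le5\cdot10^{-5}D\ \ \forall B\not\ni z\big\}.$$
Put $Z_t=\varphi^\top P_tv_A$ and $\rho_t=(|Z_t|-\kappa/100-\alpha\langle v_A,u_t\rangle)_+$. Starting from $q_0=U_0=0$, define
$$q_{t+1}=q_t-\frac{\eta\rho_t\operatorname{sign}Z_t}{1+\alpha^2},\qquad U_{t+1}=U_t+\frac{\eta\alpha\rho_t}{1+\alpha^2}.$$

**Lemma B.4.** *For every $t\le T$, we have $|q_t|\le\kappa$, $0\le U_t\le3D$, $\rho_t\le2\kappa$ and $\|x_t\|\le1/2$. The main gradient of worker 3 is*
$$\frac{\rho_t}{1+\alpha^2}\big(\operatorname{sign}(Z_t)\,\varphi v_A^\top,\ -\alpha v_A\big),$$
*and*
$$\big\|(P_t,u_t)-\big(\xi_t(v_\emptyset-v_A)^\top+q_t\varphi v_A^\top,\ U_tv_A\big)\big\|\le9\kappa^2.\tag{5}$$

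*Proof.* Suppose the claims hold before time $t$, and that the bounds on $q_t$ and $U_t$ hold.

All earlier gradients of worker 3 have norm at most $2\kappa+o(1)$. As in Lemma A.2, its error satisfies
$$\eta\|e_t^3\|\le(2\eta/\mu)(2\kappa+o(1))=8\kappa^2+o(1).$$
This gives (5). It also gives $\|x_t\|\le2\kappa+3D+10\kappa^2\le1/2$. By (5), $|Z_t-w_t-q_t|\le9\kappa^2$, so $|Z_t|\le1.6\kappa$ and $\rho_t\le2\kappa$.

Subtract the claimed gradient from $(P_t,u_t)$. The result is the projection onto the half-space defined by $B=A$ and the sign of $Z_t$. It also satisfies the opposite inequality for $A$, because $\kappa/100+\alpha\langle v_A,u_t\rangle>0$. For $B\notin\{A,\emptyset\}$, it satisfies
$$|\varphi^\top Pv_B|+\alpha|\langle v_B,u\rangle|\le9\beta\kappa+18\kappa^2<\kappa/100 .$$
So it is the projection onto $\mathcal K$.

For $B\ne A$ we have $\langle v_B,u_t\rangle\le3\beta D+9\kappa^2<5\cdot10^{-5}D$. Hence $u_t\in\mathcal K_z$ for every training example $z$. This proves the gradient formula.

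If $|q_t|\ge0.6\kappa$, then $Z_t$ has the sign of $q_t$, so $q$ moves toward zero. If $U_t\ge2D$, then $\rho_t=0$. Both sequences change by at most $2\eta\kappa$ per step, so their bounds hold at time $t+1$. ∎

Consider a good window during which $U_t\le D/100$. Within it, $q_t$ changes by at most $2\kappa^2$. Since $w_t$ takes large values of both signs, there are at least $m/4$ steps on which $|w_t+q_t|\ge\kappa/20-2\kappa^2$. On these steps, (5) gives
$$\rho_t\ge\kappa/20-\kappa/100-\kappa/100-20\kappa^2\ge\kappa/40 .$$
So $U$ gains at least $\kappa^3/(320D)$ in the window.

Therefore, by time $T/2$, either $U$ has exceeded $D/100$ or it has gained at least
$$\frac T{10m}\cdot\frac{\kappa^3}{320D}=\frac{\eta T\kappa^2}{3200D}\ge\frac D{3200}.$$
Since $U$ is nonnegative and nondecreasing, both $U_T$ and its time average are at least $10^{-4}D$. By (5), both $x_T$ and $\bar x$ satisfy $\langle v_A,u\rangle\ge9\cdot10^{-5}D$.

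For every $z\notin A$, their $u$-blocks are thus at distance at least $4\cdot10^{-5}D$ from $\mathcal K_z$. The rest of the main part of $F$ is minimized at the origin, where this penalty vanishes. Both points therefore have excess risk
$$\Omega(D^2)=\Omega\big(\min\{1,\eta^3T/\mu^2\}\big).\qquad∎$$

### B.4 Proof of Corollary 3.5

For the upper bounds, take $T=\lceil1/(\eta\varepsilon)\rceil$, so that $\mathcal B=O(\varepsilon)$. For the excess risk, apply Theorems 3.1 and 3.2 with $\eta=\mu/4$, $\mu\sqrt\varepsilon/4$ and $\mu\varepsilon/4$ in the three rows. For the training error, apply Lemmas A.1 and A.2 with $\eta=\mu/4$, $\mu/4$ and $\mu\sqrt\varepsilon/4$.

For the lower bounds, suppose that $(\eta,T)$ guarantees excess risk $O(\varepsilon)$ on all instances. Give every worker the loss $H_\gamma(1-x(1))$, where $\gamma=\min\{1/4,1/(4\eta T)\}$. TopK sends this gradient exactly, and $x_t(1)\le1/4$ for all $t\le T$. The excess risk is at least $\gamma/2$, so $\eta T=\Omega(1/\varepsilon)$.

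For one worker, Theorem 3.3 forces $\eta=O(\mu\sqrt\varepsilon)$. Hence $T=\Omega(1/(\mu\varepsilon^{3/2}))$.

For three workers, $\eta\le c\mu$ gives $T=\Omega(1/(\mu\varepsilon))$, so Theorem 3.4 applies when $\varepsilon/\mu$ is small. It forces $\eta^3T=O(\mu^2\varepsilon)$. Hence
$$T^2=\frac{(\eta T)^3}{\eta^3T}=\Omega\Big(\frac1{\mu^2\varepsilon^4}\Big).\qquad∎$$
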